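# Identifying Nonlinear Neural Dynamics from One Neuron with an Optimal Number of Stimulation Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional state space models (iSSMs) are known to be identifiable when the emission is injective, so that the noiseless recording determines the whole latent state. Undersampled recordings of a circuit do not meet this condition. Here we show that hard interventions can replace the missing recordings, and we determine how many stimulation channels this takes. We consider $D$ latents with unknown analytic nonlinear dynamics and independent noise, stimulated through overlapping channels with unknown targets. For pairwise interactions, about $\log_2 D$ channels and one noisy neuron identify the entire circuit, provided every latent has a directed path to that neuron. The exact minimum is the least $M$ with $\binom{M}{\lfloor M/2\rfloor}\ge D$. The unordered pairs condition of earlier iSSM theory no longer suffices, whereas its ordered version is necessary and sufficient for nonnegative stimulation weights. When each interaction combines at most $k$ presynaptic latents, the optimal number of channels is $\Theta(k\log(2D/k))$, uniformly in $1\le k<D$. No genericity or acyclicity is assumed, and the graph may be dense. Direct couplings remain identifiable in the presence of any number of unstimulated, unrecorded units.

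## 1. Introduction

Perturbation experiments aim to reveal the mechanism of a circuit, but usually only a small part of that circuit is recorded. Models fitted to such recordings can match the data and still have the wrong mechanism (Qian et al., 2024).

Nejatbakhsh & Wang (2025) introduced the iSSM, in which stimulation overwrites the targeted latents, and proved identifiability for linear dynamics. They name nonlinear dynamics as their first limitation and partial observation as a major source of non-identifiability. Tolle et al. (2026) have since covered nonlinear dynamics. Both theories require an injective emission. This leaves open whether stimulation can identify the parts of a nonlinear circuit that are not recorded, and how many stimulation patterns would be needed.

Our starting point is that a hard intervention erases information. Silencing every channel that misses a given latent can leave that latent as the only one that remembers the past. A later measurement anywhere downstream is then a measurement of that latent. A few broad, overlapping channels can therefore serve both to set individual latents and to read them. We turn this observation into an identifiability theorem for stochastic circuits, and we prove matching lower bounds by constructing different circuits with identical responses.

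## 2. Related Work

**Model identification in static data** Hyttinen et al. (2013) relate the ordered and unordered pairs conditions to separating systems, for directly observed causal variables. The smallest systems satisfying the ordered condition follow from Sperner's theorem (Spencer, 1970). Logarithmic intervention counts are also known for linear latent factor models (Lee et al., 2026) and for nonlinear decoders with same-unit paired data (arXiv:2612.07642).

**Model identification in dynamic data** The closest results are those of Nejatbakhsh & Wang (2025) and Tolle et al. (2026). They use injectivity to recover the latents up to an affine map and then use the unordered pairs condition to align the axes. Lippe et al. (2022; 2023) likewise assume that an observation determines the latents. Chen et al. (2024) require this of a window of observations. Mussabayeva et al. (2026) allow a non-injective emission, but it is linear and known, and their dynamics are linear. In our setting, the latent state need not be recoverable even from the entire noiseless recording.

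**Network identification** Hendrickx et al. (2019) and Vizuete & Hendrickx (2024) ask which nodes must be measured when every node can be excited separately. Anantharaman et al. (2026) treat nonlinear networks in continuous time, with deterministic dynamics on a known acyclic graph. Ensemble stimulation reduces the cost of mapping sparse connections onto recorded cells (Hu & Chklovskii, 2009; Draelos et al., 2020). We recover nonlinear connections between cells of which neither is recorded.

**Tools** Our proof adapts the observation space of nonlinear control theory (Hermann & Krener, 1977). The counterexamples use Doob transforms of Brownian motion, as in Beneš (1981) and Rogers & Pitman (1981). The designs use the unique-neighbor property of expanders (Sipser & Spielman, 1996). The combinatorial step of our lower bound is a variant of the bound for locally thin codes, whose optimal order is determined in arXiv:2612.20513. We claim no novelty for that estimate and include a short proof of the form we need.

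## 3. Methods

### 3.1. Partially Observed Interventional State Space Models

**Notation** The state $s_t=(x_t,w_t)$ consists of $D\ge2$ *latents* $x_t\in\mathbb R^D$ and $H\ge0$ *background units* $w_t\in\mathbb R^H$, which are never stimulated. Between pulses,

$$ds_t=g(s_t)\,dt+Q^{1/2}dW_t,\qquad y_t\sim P(y_t\mid f(s_t)).\tag{1}$$

The emission $f$ takes values in $\mathbb R^N$, and $N=1$ is allowed. There are $M$ channels, described by the columns $B_m$ of $B\in\mathbb R^{D\times M}$. A pulse of amplitude $u$ on channel $m$ leaves $w$ unchanged and replaces $x$ by

$$\rho_{m,u}(x)=1\{B_m=0\}\otimes x+uB_m,\tag{2}$$

where $\otimes$ is the element-wise product. For $u\neq0$ this is the iSSM masking rule, placed in continuous time. We say that channel $m$ *hits* latent $i$ if $B_{im}\ne0$ and *misses* it otherwise. We write $e_i$ for the coordinate vectors and $x_J=\sum_{j\in J}x_je_j$.

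### 3.2. Stimulation Protocols

Each trial starts from a fixed, unknown distribution. A *protocol* is a finite sequence of pulses, with a waiting time before each pulse and one after the last. A single observation $y$ is taken at the end.

Fix nonempty open sets $\mathcal T\subset(0,\infty)$ and $\mathcal U\subset\mathbb R\setminus\{0\}$. A protocol is *admissible* if its waiting times lie in $\mathcal T$ and its amplitudes lie in $\mathcal U$. Thus pulses may be far apart, and their timing and amplitude need vary only slightly.

Two models are *indistinguishable* if they give $y$ the same distribution under every admissible protocol. They share the channel labels and the kernel $P$. Everything else, including $D$, $H$ and $B$, may differ. Hats denote the second model.

### 3.3. Theoretical results: Identifiability under partial observation

We first remove the observation noise, then identify the targets and couplings, and finally identify the remaining dynamics. The first assumption plays the same role as in Nejatbakhsh & Wang (2025).

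**Assumption 3.1** (Completeness). If $y\sim P(y\mid z)$, the distribution of $y$ determines that of $z$.

Examples are Gaussian noise of known covariance and Poisson counts with rate $\operatorname{softplus}(z)$.

Call a real function *tame* if it extends holomorphically, with polynomial growth, to some strip $\{|\operatorname{Im}s|<\delta\}$. Networks with tanh or softplus units are tame.

**Assumption 3.2** (Regularity). The functions $f,g$ are tame, $g$ is globally Lipschitz, $Q$ is positive definite, and $\mathbb E e^{\eta|s_0|^2}<\infty$ for some $\eta>0$.

**Assumption 3.3** (Interactions of order $k$). The drift of latent $i$ has the form
$$g_i(x,w)=G_i(x_i,w)+c_i(x),$$
where the *coupling* $c_i$ is a sum of functions, each involving $x_i$ and at most $k$ other latents. We normalize $c_i(x_ie_i)=0$.

The case $k=1$ is that of pairwise networks, $c_i(x)=\sum_{j\ne i}F_{ij}(x_i,x_j)$. It includes dense rate networks with a different unknown nonlinearity at every synapse. For $H=0$ and $k=D-1$, the assumption imposes no restriction.

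Draw an edge $j\to i$ if $j\ne i$ and $c_i$ depends on $x_j$. Call latent $i$ *read* if $a\mapsto\mathbb E f(ae_i,w_0)$ is nonconstant.

**Assumption 3.4** (Connectivity). Every latent has a directed path, possibly of length zero, to a read latent.

For $H=0$ and $f(x)=x_1$, this is necessary for identification: the drift of a latent with no path to latent 1 has no effect on the data.

Our last assumption concerns the design. A member of a set $T$ of latents is *private in $T$* if some channel hits it and misses the rest of $T$.

**Assumption 3.5** (Design of order $k$). The entries of $B$ are nonnegative, and the following holds.

- For $k=1$ (*ordered pairs condition*): for all $i\ne j$, some channel hits $i$ and misses $j$.
- For $k\ge2$: every set of at most $k+1$ latents is contained in a set $T$ such that **(a)** each latent outside $T$ is hit by a channel that misses $T$, and **(b)** each $T'\subseteq T$ with $|T'|\ge2$ has at least two members that are private in $T'$.

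The condition for $k\ge2$ implies the ordered pairs condition.

**Theorem 3.6** (Identifiability of targets and couplings). *Suppose two indistinguishable models satisfy Assumptions 3.1 to 3.5 with the same $k$. Then $\hat D=D$. After permuting and positively rescaling the latents of the second model,*
$$\hat B=B\qquad\text{and}\qquad\hat c_i=c_i\quad\text{for every }i.$$

In particular, the graph is identified. Background units may supply common input and feedback, and the noise may be correlated, without creating a spurious edge or concealing a true one.

**Theorem 3.7** (Identifiability of the dynamics and prediction of new interventions). *Suppose in addition that $H=\hat H=0$ and that $Q,\hat Q$ are diagonal. Then, in the same coordinates, $\hat g=g$ and $\hat Q=Q$. Moreover, $\hat f=f$ in either of the following cases:*

1. *both emissions are sums of functions of at most $k$ latents each;*
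2. *$f$ is injective and $\mathcal U=\mathbb R\setminus\{0\}$.*

*In these cases the models predict the same distribution of recordings from any prescribed state, under hard interventions on arbitrary sets of latents.*

The proofs are in Appendix A. Case 1 covers linear readouts and a single neuron with an unknown tuning curve. The dynamics themselves are identified without either condition on the emission.

We next ask how few channels can achieve this. Let $\mathcal C_k$ be the class of models with $D$ latents that satisfy Assumptions 3.1 to 3.4, with $H=0$, diagonal $Q$, and an emission as in case 1. A real matrix $B$ *identifies* $\mathcal C_k$ if any two indistinguishable members with stimulation matrix $B$ have the same $(B,g,Q,f)$ up to permutation and scaling of the latents. Let $M_k(D)$ be the least number of columns of such a matrix.

**Theorem 3.8** (Optimal number of channels).

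1. *Every matrix that identifies $\mathcal C_1$ satisfies the ordered pairs condition, and every nonnegative matrix satisfying that condition identifies $\mathcal C_1$. Consequently,*
$$M_1(D)=\min\Big\{M:\tbinom{M}{\lfloor M/2\rfloor}\ge D\Big\}=\log_2D+\tfrac12\log_2\log_2D+O(1).$$
2. *With absolute implied constants, for all $1\le k\le D-1$,*
$$M_k(D)=\Theta\big(k\log(2D/k)\big).$$

The proof is in Appendix B. The upper bounds are attained by designs satisfying Assumption 3.5, so they hold with $B$ and $D$ unknown. The lower bounds hold with $B$ known and a single neuron as the emission. They persist even if all but a certain set of at most $k$ latents are recorded continuously without noise.

*Remark 3.9 (signed $B$).* Nonnegativity is used only to resolve a sign in Step 4 of Appendix A. It can be dropped, allowing negative rescalings, if each latent $j$ enters some coupling $c_i$ with $i\ne j$, or the function $\mathbb Ef(x_je_j,w_0)$, in a way that is not even in $x_j$.

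## 4. Results

### 4.1. Channel counts for pairwise circuits

Theorem 3.8 gives the following exact values.

| Latents $D$ | 5 | 70 | 179 | $10^4$ | $10^6$ |
|---|---|---|---|---|---|
| Channels $M_1(D)$ | 4 | 8 | 10 | 16 | 23 |

Nejatbakhsh & Wang (2025) distinguish feedforward from low-rank working memory in simulations with five neurons, all recorded and individually stimulated. At the level of distributions, four channels and one recorded neuron suffice, provided the other neurons have paths to it. This remains true with unknown nonlinear synapses.

### 4.2. The unordered pairs condition is not enough

For $\kappa>0$, start the following circuit at the origin and record $x_1$:

$$dx_1=\tanh(x_1+x_2)\,dt+dW_1,\qquad dx_2=\kappa\tanh(x_1+x_2)\,dt+\sqrt\kappa\,dW_2.\tag{3}$$

Take two channels, with targets $\{1,2\}$ and $\{2\}$. They satisfy the unordered pairs condition, which only asks for a channel hitting exactly one member of each pair. Yet the distribution of the whole path of $x_1$ is independent of $\kappa$ under every protocol (Appendix B).

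The ambiguity affects prediction. Wait for time $t$, set $x_1$ alone to 1, and wait one more time unit. By Lemma B.1, the mean response is $1+\tanh 1+\frac12\kappa t\tanh''(1)+o(t)$ as $t\to0$, which depends on $\kappa$.

### 4.3. Independent noise is needed for full identification

Now take $B=I$, start at the origin, and record $x_1$ in

$$dx_1=\tanh(x_2)\,dt+dW_1,\qquad dx_2=(1+\kappa)\tanh(x_2)\,dt+dW_1+\sqrt\kappa\,dW_2.\tag{4}$$

Again no protocol reveals $\kappa$ (Appendix B). The couplings agree for all $\kappa$, as Theorem 3.6 requires, but the self-excitation of latent 2 does not. Hence the diagonal covariance in Theorem 3.7 cannot be dropped.

## 5. Discussion

**Summary** Sequences of hard interventions identify nonlinear stochastic circuits without an injective emission. A directed path to the recording is enough. The number of channels is governed by the order of the interactions, and ranges from logarithmic in $D$ for pairwise circuits to linear for unrestricted ones.

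**Limitations** First, these are results about exact response distributions. The proof uses analytic continuation and differentiation, both of which amplify error, and we give no bound on the number of trials. Second, we assume analytic dynamics in continuous time and exact resets, so our theorems do not contain the earlier discrete-time theorems. Third, channels are pulsed one at a time, and a simultaneous mixture of channels counts as an additional channel. Finally, when background units are present, we identify the couplings but not the terms $G_i$ or the background dynamics.

## A. Proofs of Theorems 3.6 and 3.7

Let $L=g\cdot\nabla+\frac12\operatorname{tr}(Q\nabla^2)$ be the generator of (1), and let $P_t$ be its semigroup. By Gronwall's inequality, the state has a finite square-exponential moment throughout any protocol, uniformly on bounded time intervals.

### Step 1: Removing the observation noise and the waiting times

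Time analyticity for parabolic equations is classical. We prove the version needed for drifts of linear growth.

**Lemma A.1.** *If $v$ is bounded and continuous and the distribution $\mu$ has a finite square-exponential moment, then $t\mapsto\int P_tv\,d\mu$ is real analytic on $(0,\infty)$.*

*Proof.* Change coordinates so that $Q=I$, and let $\gamma_z$ be the Gaussian kernel of variance $z$. For complex $z$ with $|\arg z|<\pi/4$,
$$|\gamma_z|\le C\gamma_{2|z|},\qquad|\nabla\gamma_z|\le C|z|^{-1/2}\gamma_{2|z|}.$$
Put $K_zv=g\cdot\nabla(\gamma_z*v)$ and $v_0(z)=\gamma_z*v$. For $n\ge1$, integrate over the simplex to define
$$v_n(z)=z^n\int_{r_0+\dots+r_n=1}\gamma_{r_0z}*\big(K_{r_1z}\cdots K_{r_nz}v\big)\,dr_1\cdots dr_n.$$
These terms are holomorphic in $z$. The integral of $(r_1\cdots r_n)^{-1/2}$ over the simplex is $\pi^{n/2}/\Gamma(1+n/2)$. With $W^*=\sup_{r\le1}|W_r|$, linear growth of $g$ therefore gives, for $|z|\le1$,
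$$|v_n(z)(s)|\le C\|v\|_\infty\frac{(C|z|^{1/2})^n}{\Gamma(1+n/2)}\,\mathbb E(1+|s|+2W^*)^n.$$
Since $\sum_na^n/\Gamma(1+n/2)\le2e^{a^2}$ for $a\ge0$, the series $\sum_nv_n(z)(s)$ converges locally uniformly for small $|z|$. Its sum is bounded by $C'e^{C'|z||s|^2}$.

For small real $z=t$, the sum equals $P_tv$. To see this, iterate Duhamel's formula $P_tv=\gamma_t*v+\int_0^tP_rK_{t-r}v\,dr$. The $n$th remainder obeys the same bound as $v_n$, with $|s|$ replaced inside the expectation by $\sup_{r\le t}|s_r|$. It therefore tends to zero.

Given $t_0>0$, choose $\tau\in(0,t_0)$ so small that the series converges near $z=\tau$ and $e^{2C'\tau|s|^2}$ is integrable under $\mu P_{t_0-\tau}$. Integrating the series against this distribution gives analyticity at $t_0$. ∎

By Assumption 3.1, the final values of $f$ and $\hat f$ have the same distribution under every admissible protocol. Test against a bounded continuous function and apply Lemma A.1 to one waiting time after another. The equality extends to all positive waiting times, and by continuity to zero waiting times.

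Call a pair of tame functions $(v,\hat v)$ *matched* if their expectations at the final state agree for every protocol with nonnegative waiting times and amplitudes in $\mathcal U$. Matched pairs form a vector space. It contains $(f_n^r,\hat f_n^r)$ for every coordinate $n$ and integer $r\ge0$, and it is closed under two operations.

- **Generator.** The pair $(Lv,\hat L\hat v)$ is matched. Differentiate in the last waiting time using Dynkin's formula. Cauchy's estimates show that tameness is preserved.
- **Pulse.** The pair $(v\circ\rho_{m,u},\hat v\circ\hat\rho_{m,u})$ is matched for every real $u$, including zero. For $u\in\mathcal U$, append a pulse and a zero waiting time. For each fixed protocol both expectations are analytic in $u$, by tameness, so the equality extends to all $u$.

A *program* is a finite composition of the maps (2) with real amplitudes. Write $\langle v\rangle(x)=\mathbb Ev(x,w_0)$, which is analytic in $x$. If a program is the constant map $p$ in the first model and the constant map $\hat p$ in the second, then every matched pair satisfies
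$$\langle v\rangle(p)=\langle\hat v\rangle(\hat p).\tag{5}$$

Let $V$ be the space of first components of matched pairs. It is closed under $L$ and under composition with programs. Define
$$V_i=\{a\mapsto\langle v\rangle(ae_i):v\in V\}.$$
Each $V_i$ is a space of analytic functions containing the constants.

### Step 2: Isolating latents with overlapping channels

For $i\ne j$, call $p\in\mathbb R^D$ an *$(i,j)$-base* if $p_j=0$ and at most $k-1$ coordinates other than $p_i$ are nonzero.

**Lemma A.2.**

1. *The map $x\mapsto x_ie_i$ is a program.*
2. *Every constant map whose value has at most $k$ nonzero coordinates is a program.*
3. *For each $(i,j)$-base $p$ there is a point $p'$, depending only on $p,i,j$ and $B$, such that $p'_i=p_i$, $p'_j=0$, and $x\mapsto p'+x_je_j$ is a program. Moreover, $c_i(p'+\xi e_j)-c_i(p+\xi e_j)$ is independent of $\xi$.*

*Proof.* For part 1, compose $\rho_{m,0}$ over all channels missing $i$. By the ordered pairs condition, this erases every other latent. Preceding it with a pulse that hits $i$ gives any constant map $ae_i$.

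Suppose $k=1$. Part 2 is then proved. For part 3, write $p=ae_i$ and choose $m$ hitting $i$ and missing $j$. Follow $x\mapsto x_je_j$ by $\rho_{m,a/B_{im}}$, which gives $p'=aB_m/B_{im}$. The last claim holds because a term of $c_i$ that involves $x_j$ involves no other latent except $x_i$.

Suppose $k\ge2$, and let $p$ have $p_j=0$ and at most $k$ nonzero coordinates. Take $T\supseteq\operatorname{supp}(p)\cup\{j\}$ from Assumption 3.5. By (b), we can repeatedly remove a member other than $j$ that is private in the remaining set, until only $j$ is left. Pulse the corresponding channels in reverse order, choosing each amplitude to write $p_l$ into the associated latent $l$. No pulse disturbs $x_j$ or a previously written latent. Then use (a) to set all latents outside $T$ to zero. This proves part 3 with $p'=p$. Preceding this program with a constant map $\xi e_j$ proves part 2. ∎

Since $c_i$ has order $k$, inclusion–exclusion gives
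$$c_i(x)=\sum_{K\not\ni i,\ |K|\le k}\ \sum_{J\subseteq K}(-1)^{|K\setminus J|}\,c_i(x_ie_i+x_J).\tag{6}$$
For $x$ with $x_j=0$, call $\xi\mapsto c_i(x+\xi e_j)$ the *$j$-section* of $c_i$ at $x$, and similarly for other functions. By (6) and Lemma A.2, this section is a constant plus a linear combination of sections at points $p'$ with $p'_i=x_i$.

### Step 3: Reading the unrecorded latents

Take $v\in V$ and let $\varphi(a)=\langle v\rangle(ae_i)$. For fixed $a$, define
$$v^*=L\big[v(x_ie_i,w)-v(ae_i,w)\big]\in V.$$
The bracket depends only on $(x_i,w)$, and it vanishes for all $w$ when $x_i=a$. On that hyperplane, only the terms of $L$ containing $\partial_i$ survive. Among them, only $c_i\partial_i$ depends on the other latents. Hence
$$\langle v^*\rangle(x)=\varphi'(a)\,c_i(x)+\text{const}\qquad\text{on }\{x_i=a\}.\tag{7}$$
Compose $v^*$ with the programs of Lemma A.2(3). The observation after (6) yields the following.

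> **(Transfer)** If some $\varphi\in V_i$ has $\varphi'(a)\ne0$, then for $j\neq i$ every $j$-section of $c_i$ with $x_i=a$ belongs to $V_j$.

Suppose $\varphi\in V_i$ is nonconstant and $j\to i$. The points with a nonconstant $j$-section form a nonempty relatively open subset of $\{x_j=0\}$, and the zeros of $\varphi'$ are isolated. So $V_j$ contains a nonconstant function.

The space of a read latent contains a nonconstant function by definition. By Assumption 3.4, every $V_i$ therefore contains one. The same argument applies to the second model.

### Step 4: Identifying the targets and couplings

Let $C_i$ be the set of channels hitting $i$. These sets are nonempty, and $C_i\not\subseteq C_j$ for $i\ne j$.

Given a set $C$ of channels and $m\in C$, apply $\rho_{m',0}$ for all $m'$, then $\rho_{m,u}$, and then $\rho_{m',0}$ for all $m'\notin C$. This program is the constant map
$$p(u)=u\sum_{i:\,C_i\subseteq C}B_{im}e_i.$$
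Call $C$ *active* if $\langle v\rangle(p(u))$ is nonconstant in $u$ for some $m\in C$ and $v\in V$. By (5), the two models have the same active sets.

Every active set contains some $C_i$, and every $C_i$ is active by Step 3. Thus the $C_i$ are exactly the minimal active sets. It follows that $\hat D=D$ and, after a permutation, $\hat C_i=C_i$.

Choose a matched pair whose function $\varphi\in V_i$ is nonconstant, and put $\hat\varphi(a)=\langle\hat v\rangle(ae_i)$. Taking $C=C_i$ in (5) gives
$$\varphi(B_{im}u)=\hat\varphi(\hat B_{im}u)\qquad(m\in C_i,\ u\in\mathbb R).$$
Comparing a nonzero Taylor coefficient of degree $n\ge1$ shows that $(B_{im}/\hat B_{im})^n$ is independent of $m$. By positivity, so is the ratio itself. Under the alternative hypothesis of Remark 3.9, Step 3 supplies a $\varphi$ that is not even, and we take $n$ odd. After rescaling, $\hat B=B$.

Programs now act identically in both models. Hence $\hat\varphi=\varphi$ for every matched pair, and the pair $(v^*,\hat v^*)$ is matched. Let $p$ be an $(i,j)$-base with $p_i=a$. The constant map $p'+\xi e_j$ is a program for every $\xi$. Apply (5) and (7) there, and subtract the value at $\xi=0$. When $\varphi'(a)\ne0$, we obtain
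$$c_i(p+\xi e_j)-c_i(p)=\hat c_i(p+\xi e_j)-\hat c_i(p).$$
Continuity extends this to all $a$. Starting from $c_i(ae_i)=\hat c_i(ae_i)=0$ and adding one coordinate at a time, the couplings agree at every point appearing in (6). Therefore $\hat c_i=c_i$, which proves Theorem 3.6. ∎

### Step 5: Separating drift from noise

From now on $H=\hat H=0$ and the covariances are diagonal. In (3) and (4), a change in the noise of latent 2 is compensated by a change in its drift. The next lemma excludes this.

**Lemma A.3.** *Every $V_i$ is infinite-dimensional.*

*Proof.* If $i$ is read, $V_i$ contains all powers of a nonconstant continuous function, and these are linearly independent. It therefore suffices to derive a contradiction from
$$j\to i,\qquad\dim V_i=\infty,\qquad\dim V_j<\infty.$$

The Wronskian of linearly independent analytic functions has only isolated zeros. So, for $a$ outside a countable set, the vectors $(\varphi(a),\dots,\varphi^{(n)}(a))$ with $\varphi\in V_i$ fill $\mathbb R^{n+1}$ for every $n$. Call such $a$ *regular*.

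*Choosing a section.* Let $\mathcal S$ be the span of 1 and the $j$-sections of $g_i$ at the points $p'$ of Lemma A.2 with $p'_i$ regular. Sections of $g_i$ and $c_i$ differ by constants, so (Transfer) gives $\mathcal S\subseteq V_j$. Thus $\mathcal S$ is finite-dimensional, and hence closed under pointwise limits.

By (6), $\mathcal S$ contains every section of $g_i$ with $x_i$ regular. Taking limits, it contains all $j$-sections of $g_i$ and of every derivative $\partial_i^rg_i$.

Let $\mathcal S^n$ be the span of products of $n$ elements of $\mathcal S$, with $\mathcal S^0=\mathbb R$. These spaces increase with $n$. Choose finitely many of the defining sections, $\chi_1,\dots,\chi_d$, that span $\mathcal S$ together with 1.

Suppose each $\chi_l$ satisfied $\chi_l^{n_l}\in\mathcal S^{n_l-1}$ for some $n_l\ge1$. Then every monomial of degree $n>\sum_l(n_l-1)$ would lie in $\mathcal S^{n-1}$, and the algebra generated by $\mathcal S$ would be finite-dimensional. This is impossible, because $j\to i$ implies that $\mathcal S$ contains a nonconstant continuous function. Hence one of these sections, $\chi(\xi)=g_i(p'+\xi e_j)$, satisfies
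$$\chi^n\notin\mathcal S^{n-1}\qquad\text{for all }n\ge1.\tag{8}$$

*Generating its powers.* Let $\ell$ be the line $\xi\mapsto p'+\xi e_j$. By Lemma A.2, restriction to $\ell$ maps $V$ into $V_j$. For $\varphi\in V_i$, the function $x\mapsto\varphi(x_i)$ belongs to $V$, and so does
$$L^n[\varphi(x_i)]=\sum_{r\le2n}\alpha_{n,r}(x)\,\varphi^{(r)}(x_i).$$
The coefficients $\alpha_{n,r}$ do not depend on $\varphi$. On $\ell$, the coordinate $x_i$ has a fixed regular value, so each $\alpha_{n,r}|_\ell$ belongs to $V_j$.

Put $A=Q_{ii}\partial_i+g_i$. Since $Q$ is diagonal,
$$e^{-\lambda x_i}Le^{\lambda x_i}=L+\lambda A+\tfrac12Q_{ii}\lambda^2.$$
Applying the $n$th power of this operator to 1 gives $\sum_r\alpha_{n,r}\lambda^r$. The last term of the operator is a scalar, so the binomial theorem gives $\big((L+\lambda A)^n1\big)|_\ell\in V_j$ for all $n$ and all real $\lambda$. Extracting the coefficient of $\lambda^n$ gives $(A^n1)|_\ell\in V_j$.

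By induction, $A^n1$ equals $g_i^n$ plus a polynomial of degree at most $n-1$ in $g_i,\partial_ig_i,\partial_i^2g_i,\dots$. By (8), its restriction to $\ell$ lies in $\mathcal S^n\setminus\mathcal S^{n-1}$. These restrictions are linearly independent, contradicting $\dim V_j<\infty$. ∎

For each $\varphi\in V_i$, the pair $(\varphi(x_i),\varphi(x_i))$ is matched. Apply the generators and evaluate at $ae_i$ using (5):
$$(G_i-\hat G_i)\,\varphi'+\tfrac12(Q_{ii}-\hat Q_{ii})\,\varphi''=0.$$
If $Q_{ii}\ne\hat Q_{ii}$, this equation has a two-dimensional solution space, contradicting Lemma A.3. Thus $\hat Q=Q$. A nonconstant $\varphi$ then gives $\hat G_i=G_i$, so $\hat g=g$.

### Step 6: Identifying the emission

By (5) and Lemma A.2, $f$ and $\hat f$ agree at all points with at most $k$ nonzero coordinates. In case 1, inclusion–exclusion gives $\hat f=f$.

In case 2, the equality of distributions in Step 1 extends to zero amplitudes by continuity. Hence $f(x_t)$ and $\hat f(x_t)$ have the same distribution for the common diffusion started at any $p=ae_i$.

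For $t\le1$, we have $|x_t-p-Q^{1/2}W_t|\le C_p\,t\,(1+\sup_{r\le t}|W_r|)$. So, as $t\to0$, $x_t$ is exponentially equivalent to $p+Q^{1/2}W_t$. It satisfies a large deviation principle with speed $1/t$ and good rate function $\frac12\|x-p\|^2$, where $\|x\|^2=x^\top Q^{-1}x$. The contraction principle and uniqueness of rate functions (Dembo & Zeitouni, 1998, Chapter 4) give
$$\inf_{f(x)=z}\|x-p\|^2=\inf_{\hat f(x)=z}\|x-p\|^2\qquad\text{for every }z.$$

Fix $\hat x$ and take $z=\hat f(\hat x)$. The right side is finite, so there is a unique $x$ with $f(x)=z$. It satisfies $\|x-ae_i\|^2\le\|\hat x-ae_i\|^2$ for every $i$ and every real $a$. Letting $a\to\pm\infty$ forces $x_i=\hat x_i$. Therefore $\hat f=f$.

The models now have the same dynamics and emission, which gives the statement about prediction and completes the proof of Theorem 3.7. ∎

## B. Proof of Theorem 3.8

### Step 1: Upper bounds

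The ordered pairs condition says that $C_1,\dots,C_D$ are distinct and form an antichain. By Sperner's theorem, this is possible exactly when $D\le\binom M{\lfloor M/2\rfloor}$. Theorem 3.7 gives sufficiency in part 1.

Let $k\ge2$ and $r=2k+2$. If $r>D$, the identity matrix satisfies Assumption 3.5 and has $O(k)$ columns. Otherwise, take $d=\lceil4\ln(3eD/r)\rceil$ groups of $48r$ channels. For each latent independently, choose one uniform channel from each group to hit it with weight 1.

Fix $t\le r$ latents and reveal their $td$ choices in order. Each repeats an earlier choice with conditional probability at most $t/(48r)$. The probability of at least $td/4$ repeats is therefore at most
$$2^{td}\Big(\frac t{48r}\Big)^{td/4}\le\Big(\frac tr\,e^{-d/4}\Big)^t.$$
Summing over the at most $(eD/t)^t$ sets of each size gives at most $\sum_{t\ge1}3^{-t}<1$. Hence there is a design in which every nonempty set of $t\le r$ latents is hit by more than $3dt/4$ channels.

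In this design, more than $dt/2$ channels hit such a set exactly once. For $t\ge2$ this number exceeds $d$, so the set has at least two private members.

Given a nonempty $K$ with $|K|\le k+1$, let $T$ consist of the latents all of whose channels hit $K$. Then $K\subseteq T$, and (a) holds. At most $d|K|$ channels hit $T$, so $T$ cannot contain $2|K|$ latents. Thus $|T|<r$, and (b) holds too. The design has $48rd=O(k\log(2D/k))$ channels, and Theorem 3.7 applies.

### Step 2: Necessity of the ordered pairs condition

All our counterexamples use the following standard representation.

**Lemma B.1.** *Let $\nu$ be a nonzero finite positive measure on an ellipsoid $\{\theta^\top Q\theta=\beta\}$, and put $\psi(x)=\int e^{\theta\cdot x}\nu(d\theta)$. Then $g=Q\nabla\log\psi$ is Lipschitz and tame. The diffusion with this drift and covariance $Q$, started at $x$, has the path distribution of*
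$$x+tQ\theta+Q^{1/2}W_t,$$
*where $\theta$ is independent of $W$ and has distribution $e^{\theta\cdot x}\nu(d\theta)/\psi(x)$.*

*Proof.* On a narrow strip, $\operatorname{Re}\psi(z)\ge\frac12\psi(\operatorname{Re}z)$. Thus $g$ is bounded and holomorphic there, and hence Lipschitz on real space. By Girsanov's theorem, both path distributions on $[0,t]$ have density $e^{-\beta t/2}\psi(x_t)/\psi(x)$ with respect to the driftless process. ∎

Suppose every channel that hits latent 1 also hits latent 2. Circuit (3) is the case $Q=\operatorname{diag}(1,\kappa)$ with equal masses at $\pm(1,1)$.

Divide time at the pulses that hit latent 2. Within each segment, neither latent is stimulated. By Lemma B.1, $x_1$ moves as a Brownian motion with drift $\pm1$, chosen with probabilities $\frac12(1\pm\tanh(x_1+x_2))$ evaluated at the start of the segment. The next segment starts from a state determined by $x_1$ and the pulse, because $x_2$ is overwritten. By the Markov property, the distribution of the path of $x_1$ does not depend on $\kappa$.

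For $D>2$, arrange the other latents in a chain driven by $x_1$. Each has drift equal to its predecessor minus itself, has independent unit noise, and starts at zero. Record the last latent of the chain. The resulting models lie in $\mathcal C_1$, and the joint path distribution of all latents other than 2 is independent of $\kappa$.

A permutation and scaling relating two of these models preserves graph distance to the recorded latent, so it fixes every label. The emission, the chain weights and $g_1$ then force every scale to be 1. Different values of $\kappa$ are therefore inequivalent. This completes part 1. Since $\mathcal C_1\subseteq\mathcal C_k$, the ordered pairs condition is necessary for every $k$.

Circuit (4) is the case $Q=\begin{pmatrix}1&1\\1&1+\kappa\end{pmatrix}$ with equal masses at $\pm(0,1)$. Its drift does not involve $x_1$, so a pulse on latent 1 changes neither $x_2$ nor the subsequent increments of $x_1$. The same division into segments proves the claim of Section 4.3.

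### Step 3: Interactions that a design cannot detect

Assume from now on that $B$ satisfies the ordered pairs condition. Call a set of at most $k$ latents *thick* if every channel hits either none or at least three of its members. Call $(i,T)$ a *blind pair* if $T$ is nonempty and thick, $i\notin T$, and every channel hitting $i$ also hits $T$.

**Lemma B.2.** *A design with a blind pair does not identify $\mathcal C_k$.*

*Proof.* Every latent is hit, so $|T|\ge3$. After a pulse on a channel $m$ that hits $T$, the vector $x_T$ lies in a fixed linear subspace $R_m\subset\mathbb R^T$ of codimension at least two.

The homogeneous harmonic polynomials of degree $n$ on $\mathbb R^T$ form a space of dimension $\Theta(n^{|T|-2})$ as $n\to\infty$. Vanishing on one $R_m$ imposes $O(n^{|T|-3})$ linear conditions. For large $n$, there is therefore a nonzero such polynomial $Y$ that vanishes on every $R_m$. Normalize $|Y|\le1$ on the unit sphere, and define by integration over that sphere
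$$h_0(x_T)=\int e^{\omega\cdot x_T}d\omega,\qquad h(x_T)=\int e^{\omega\cdot x_T}Y(\omega)\,d\omega.$$
By the Funk–Hecke formula, $h(r\omega)$ is a multiple of $Y(\omega)$ with a factor depending only on $r$. Hence $h$ vanishes on every $R_m$, including at the origin.

On the latents $\{i\}\cup T$, apply Lemma B.1 with $Q=I$. Give $\theta=(\sigma,\omega)$, where $\sigma=\pm1$, the weight $1+\varepsilon\sigma Y(\omega)$, with $0<\varepsilon<1$. Then
$$\psi=2\big(h_0\cosh x_i+\varepsilon h\sinh x_i\big).$$
Start at the origin, and divide time at the pulses that hit $T$. No other pulse touches $\{i\}\cup T$. At the start of each segment $h(x_T)=0$, so the drift $\sigma$ of $x_i$ has probabilities proportional to $e^{\sigma x_i}$. These depend neither on $\varepsilon$ nor on $x_T$. By the Markov property, the distribution of the path of $x_i$ is independent of $\varepsilon$.

Nevertheless, every $j\in T$ has an edge to $i$. At $x_i=0$ we have $g_i=\varepsilon h/h_0$, and Laplace's method gives $(h/h_0)(x_T+t\omega)\to Y(\omega)$ as $t\to\infty$. If $h/h_0$ were independent of $x_j$, it would equal the constant $Y(e_j)$. This constant would be zero because $h(0)=0$, and the limit formula would force $Y=0$.

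Attach the remaining latents as a chain driven by $x_i$, as in Step 2, and record its end, or $x_i$ if none remain. The models lie in $\mathcal C_k$, and the joint path distribution outside $T$ is independent of $\varepsilon$. The rows of $B$ have distinct nonempty supports, so the only permutation and scaling preserving $B$ is the identity. Since $g_i$ varies with $\varepsilon$, the models are inequivalent. ∎

### Step 4: Small designs contain a blind pair

Suppose $B$ has no blind pair. We show that $M=\Omega(k\log(2D/k))$. For $k\le2$, this follows from $M\ge\log_2D$.

**The case $D<9k$.** Start with any $k+1$ latents. Whenever a channel hits one, two or three of the remaining latents, delete those latents. Each channel is used at most once. If $3M<k+1$, a nonempty set $T'$ remains, and each channel hits none or at least four of its members. Then $(i,T'\setminus\{i\})$ is a blind pair for any $i\in T'$. Hence $M\ge(k+1)/3$, which suffices in this case.

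**The case $D\ge9k$ and $k\ge3$.** Distinct thick sets are hit by distinct sets of channels. Otherwise, a latent belonging to only one of them would form a blind pair with the other. So there are at most $2^M$ thick sets, including the empty set.

Let $q=\lfloor k/3\rfloor$, and let $n=3^l$ be the largest power of 3 with $qn\le D$. Then $n\ge D/k\ge9$. Label $qn$ of the latents by pairs in $\{1,\dots,q\}\times\mathbb F_3^l$.

Give $z\in(\mathbb F_3^l)^q$ a color in $\mathbb F_3^M$, whose $m$th entry counts modulo 3 the latents $(b,z_b)$ hit by channel $m$. If $z$, $z+\delta$ and $z+2\delta$ have the same color, their colors sum to zero. Blocks with $\delta_b=0$ contribute zero to this sum. So every channel hits a multiple of three members of
$$T(z,\delta)=\{(b,z_b+t\delta_b):\ \delta_b\ne0,\ t\in\mathbb F_3\},$$
and this set is thick.

Take $z$ and $\delta$ independent and uniform. In each block, $T(z,\delta)$ is empty with probability $1/n$, and it equals a given line with probability $6/n^2\le1/n$. Thus it equals any given set with probability at most $n^{-q}$. The three colors therefore agree with probability at most $2^Mn^{-q}$.

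For a bound in the other direction, we use Varnavides' averaging argument and the theorem of Ellenberg & Gijswijt (2017): a subset of $\mathbb F_3^d$ containing no affine line has at most $3\cdot2.756^d$ elements. Take $d=14(M+1)$. Since $(3/2.756)^{14}>3$, every coloring of $\mathbb F_3^d$ with $3^M$ colors has a monochromatic line.

Pull back our coloring along a uniformly random affine map $\mathbb F_3^d\to(\mathbb F_3^l)^q$. There are fewer than $9^d$ parametrized lines in $\mathbb F_3^d$, and each maps to a uniform pair $(z,\delta)$. At least one is always monochromatic, so
$$1\le9^d\,2^M\,n^{-q}.$$
Taking logarithms gives
$$32(M+1)\ge q\ln n\ge\lfloor k/3\rfloor\ln(D/k).$$
Together with Lemma B.2, this proves the lower bound and completes the proof of Theorem 3.8. ∎
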